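# Long-range phase order in a noisy cortical sheet with scheduled connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a sheet of cortical columns modelled as the nearest-neighbour Kuramoto (XY) lattice, with independent white noise at every site. With fixed reciprocal coupling, the Mermin–Wagner theorem forbids long-range order. We prove that time-dependent connectivity removes this obstruction. For every $\varepsilon>0$ and every sufficiently weak noise, we construct a random schedule, independent of the phases, that only switches reciprocal bonds off and on and briefly detunes disconnected sites. At any given site and time, it leaves the ordinary dynamics unaltered with probability at least $1-\varepsilon$. On average over noise and schedule, an initially synchronous sheet then keeps magnetisation at least $1-\varepsilon$ at every site for all time. A second schedule orders the sheet from any initial state, reaching distance $R$ from a focus in time $R^{1+o(1)}$. We also show that the critical exponent of volume growth is one. No schedule with bounded coupling preserves order on a graph of linear growth, whereas order can be kept on an infinite set of sites in a wedge of growth $R^{1+\alpha}$, for any $\alpha>0$. The schedules are hierarchical and are imposed from outside the network.

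**Author Summary**

Neighbouring regions of the cortex pull each other's rhythms into step, while noise pushes them apart. On a sheet with fixed, mutual and local connections, noise always wins at large distances. We show, in a standard model with weak noise, that the outcome changes when a small fraction of the connections is interrupted according to a suitable timetable and some disconnected regions are briefly sped up. The sheet can then adopt one rhythm and hold it indefinitely. A chain cannot do this under any timetable. The result shows what changing connectivity can achieve in principle. It does not show that the brain uses such a timetable.

## Introduction

Models of cortical rhythms often reduce each column to a phase. Cooray, Rosch and Friston [1] obtained such a reduction from neural mass equations and arrived at the Kuramoto model, the gradient dynamics of the XY model. They drew two suggestions from it. The first is that the phases have long-range order at low noise, with Goldstone modes linking distant columns. The second is that effective connections are dynamic and can be turned on and off. They proposed a lattice theory of the cortex as a next step.

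The first suggestion meets a classical obstruction, because the cortex is two-dimensional. The planar XY model has no magnetisation at any positive temperature [2,3]. Its low-temperature phase has only power-law correlations [4,5].

Several routes around this obstruction have been proposed away from equilibrium. They use self-propulsion [6], conserved dynamics at two temperatures [7], unbounded shear [8], oscillatory forcing [9], or oscillators with more components [10]. The evidence comes from linear theory, approximate analysis and simulation. Linear theory can mislead here: for the XY model with conserved noise, the order that it predicts [11] is reported to be destroyed by phase slips [12]. We know of no earlier proof of long-range order for the nonlinear planar Kuramoto lattice with independent white noise.

The closest rigorous work concerns discrete information. Von Neumann protected a bit with randomly wired bundles [13], a scheme developed further in [14]. Tsirelson stored a bit on a noisy line using a hierarchical rule prescribed in space and time [15]. Gács made such a rule homogeneous [16], and Balasubramanian, Davydova and Lake adapted Tsirelson's scheme to the toric code [17]. We borrow both the bundles and the prescribed hierarchy. A phase poses a different problem from a bit, since a small common rotation cannot be detected and so can never be corrected. We must instead arrange that these errors have a summable effect. The intuition is that a sheet together with time has three dimensions, which suffices for the related problem of group synchronisation [18].

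In this work we show that the second suggestion of [1], in a prescribed form, can deliver the first. At weak noise, a sparse schedule of bond switches and brief detunings gives the planar Kuramoto lattice true long-range order. The schedule never observes the phases, the bonds stay reciprocal, and the sites have no variables other than their phases. We also determine the critical exponent of volume growth for this effect. The main technical step is a recursive scheme that carries a phase over any distance with a loss that does not depend on the distance.

# Methods

## M1. The model and a summary of previous results

Each site $x$ of a connected, locally finite graph represents a column, with phase $\varphi_x\in\mathbb R/2\pi\mathbb Z$. The equation of motion is

$$d\varphi_x=\Big[\omega_x(t)+\sum_{y\sim x}h_{xy}(t)\sin(\varphi_y-\varphi_x)\Big]dt+\sigma\,dW_x, \tag{M1.1}$$

where the $W_x$ are independent Brownian motions and the initial state is deterministic. In [1], the coupling arises from connections between columns, and a frequency shift arises from potential-to-current coupling within a column. We take Eq. M1.1 as our starting point.

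A *schedule* is a possibly random choice of the locally bounded functions $h,\omega$, independent of the $W_x$, with $\sum_y|h_{xy}(t)|\le H$ for a constant $H$. The drift is then Lipschitz, and Eq. M1.1 has a unique solution. A *switching schedule* is piecewise constant at each site and has

$$h_{xy}=h_{yx}\in\{0,1\},\qquad \omega_x\in\{0,1\}.$$

Expectations are taken over both noise and schedule. Every schedule respects global rotation of the phases.

On $\mathbb Z^2$ with $h\equiv1$ and $\omega\equiv0$, every stationary law is a Gibbs state of the XY model [19], and so has zero magnetisation [2,3]. Removing bonds permanently can only lower equilibrium correlations [20]. These facts provide context and are not used in the proofs.

The *signal* of a random angle $\xi$ is $E\cos\xi$. The angle is *symmetric* if $-\xi$ has the same law. The *cardioid* law with parameter $b\in[0,\frac12]$ has density $(1+2b\cos\xi)/2\pi$. We fix $c=1/256$. Comparing Fourier coefficients gives the following rule.

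**Normalisation.** If a symmetric error has signal $\lambda\ge2c$, then adding an independent cardioid angle with parameter $c/\lambda$ makes it exactly cardioid with parameter $c$.

## M2. Elementary operations

Unless stated otherwise, all bonds are off and $\omega=0$. We use two operations.

- A *kick* sets $\omega_x=1$ at a disconnected site for a time $\xi\in[0,2\pi)$, which adds $\xi$ to its phase. All our kicks have symmetric laws on the circle. A uniform kick *scrambles* the site, making its phase uniform and independent of the past.
- A *merge* switches on the bonds inside a finite connected set for a time $\tau$.

The *ideal limit* is $\sigma\to0$ followed by $\tau\to\infty$. Suppose that $j-1$ sites of a merged set have phase $\theta$, and that the other has phase $\theta+u$ with $|u|<\pi$. In the ideal limit they all acquire the phase

$$\theta+u/j. \tag{M2.1}$$

Indeed, at $\sigma=0$, real phases in an interval shorter than $\pi$ stay in that interval and conserve their sum. They approach their mean exponentially fast, locally uniformly in the initial data. The case $|u|=\pi$ will always have probability zero, so the finite sequences of operations below converge in probability to their ideal limits.

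A *device* is a finite sequence of operations that first scrambles every site it uses, apart from its inputs. Its outputs are therefore given by a Markov kernel on its inputs alone. This kernel commutes with rotations and reflections of the phases. Devices on disjoint sets of sites, or at disjoint times, act independently.

**Growth.** Start from one input site with phase $\theta$. Add scrambled neighbouring sites one at a time, merging the whole set after each addition. In the ideal limit, $n$ sites acquire the common phase $\theta+\sum_{j=2}^n u_j/j$, where the $u_j$ are independent and uniform on $(-\pi,\pi)$. For every $n$, this error has signal at least

$$\prod_{j\ge2}\frac{\sin(\pi/j)}{\pi/j}=0.32\ldots \tag{M2.2}$$

**Hubs.** A hub has $m=K^3+K$ input sites, consecutive in a row. For $j=2,\dots,m$ in turn, it merges the inputs with indices in $(j-K,j]$. It then grows the final group of $K$ sites, through scrambled sites, until the group covers the output sites.

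**Lemma 1.** *For every $\eta>0$ there is a $K$ with the following property. If the inputs are independent and cardioid with a common parameter $b\in[c/2,c]$, then in the ideal limit every output has signal at least $1-\eta/2$, however many sites the hub covers.*

The proof is in Appendix S1. The joint density of the inputs is bounded, so convergence to the ideal limit is uniform in $b$. By symmetry, a hub close enough to that limit therefore has the following property. If its inputs are $\Theta$ plus independent cardioid angles with parameter $b\in[c/2,c]$, then each output $\psi$ satisfies

$$Ee^{i\psi}=a\,e^{i\Theta}\quad\text{for a real } a\in[1-\eta,1]. \tag{M2.3}$$

## M3. Layers of hubs

A *pool* is a finite family of phases $\psi_1,\dots,\psi_P$. Its mean is $Z=P^{-1}\sum_pe^{i\psi_p}$. We put $\nu(z)=z/|z|$ if $|z|\ge\frac12$, and $\nu(z)=0$ otherwise.

A *layer of width $N$* is drawn from a pool of size $P\ge mN$ as follows. Sample $mN$ members uniformly without replacement, and add independent cardioid errors with parameter $c$. Feed the results, in groups of $m$, to $N$ independent hubs with equally many outputs. These outputs form a new pool.

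**Lemma 2.** *Suppose that all hubs satisfy Eq. M2.3 with $\eta\le\frac14$. Starting from a pool with mean $Z_0$, where $|Z_0|\ge\frac12$, draw successive layers of widths $N_1,\dots,N_n$. Let $\psi$ be an output of one further hub drawn from the last pool, which has size at least $mM_0$. Then, for an absolute constant $C_1\ge1$,*

$$\big|Ee^{i\psi}-\nu(Z_0)\big|\le\eta+C_1m\Big(\frac1{M_0}+\sum_{j=1}^n\frac1{N_j}\Big). \tag{M3.1}$$

*Proof.* Consider one layer of width $N$, drawn from a pool with mean $Z$, where $|Z|\ge\frac12$. Rotate so that $Z>0$. Let $v_i$ be the mean of $e^{i\psi}$ over the outputs of hub $i$, so that the new mean is $Z'=N^{-1}\sum_i v_i$.

First suppose that we sample with replacement. The inputs are then independent, with density

$$\frac1P\sum_p\frac{1+2c\cos(\xi-\psi_p)}{2\pi}=\frac{1+2cZ\cos\xi}{2\pi}.$$

Thus the pool matters only through $Z$, which is the purpose of the cardioid law. By Eq. M2.3, the $v_i$ are independent with real means $a_i\in[1-\eta,1]$. Let $a$ be the average of the $a_i$.

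Sampling without replacement changes the joint law of the inputs of any two hubs by at most $2m^2/P\le2m/N$ in total variation. Hence

$$|EZ'-a|\le\frac{4m}N,\qquad E|Z'-a|^2\le\frac4N+\frac{16m}N.$$

For $a\in[\frac34,1]$ and $|z|\le1$, Taylor's formula near $a$ and boundedness elsewhere give

$$\big|\nu(z)-1-i\operatorname{Im}(z)/a\big|\le C|z-a|^2 .$$

It follows that $|E\nu(Z')-\nu(Z)|\le C'm/N$, where $C'$ is absolute.

Now put $Y_j=\nu(Z_j)\prod_{l<j}\mathbf 1\{|Z_l|\ge\frac12\}$ and $\delta=C'm\sum_j1/N_j$. Summing the last estimate gives $|EY_n-Y_0|\le\delta$. Since $|Y_0|=1$ and $|Y_n|\in\{0,1\}$, it also gives $P(Y_n=0)\le\delta$. On $\{Y_n\ne0\}$, the conditional mean of $e^{i\psi}$ is within $\eta+m/M_0$ of $Y_n$, by the same comparison of sampling schemes. Adding the three errors proves the lemma. ∎

# Results

We state the theorems in section R1. Section R2 constructs the transport of phases over arbitrary distances. Section R3 uses it to keep the sheet ordered, and section R4 to spread order from a focus. Section R5 treats thinner geometries.

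## R1. Long-range order under dynamic connectivity

**Theorem 1 (persistent order).** *For every $\varepsilon\in(0,1)$ there is a $\sigma_0>0$ with the following property. For each $\sigma\in(0,\sigma_0]$ there is a switching schedule on $\mathbb Z^2$, with translation-invariant law, such that for all $x$ and all $t\ge0$:*

*(a) with probability at least $1-\varepsilon$, the four bonds at $x$ are on at time $t$ and $\omega_x(t)=0$;*

*(b) if all phases start at $\theta$, then $E\cos(\varphi_x(t)-\theta)\ge1-\varepsilon$.*

In particular, $E\cos(\varphi_x(t)-\varphi_y(t))\ge1-4\varepsilon$ at all distances and times. By Fatou's lemma, there is also a deterministic switching schedule for which the average of $E\cos(\varphi_x(t)-\theta)$ over $[-n,n]^2\times[0,n]$ has limit superior at least $1-\varepsilon$.

**Theorem 2 (order from a focus).** *For the same $\varepsilon$ and $\sigma$, there are a switching schedule on $\mathbb Z^2$ and a constant $C=C(\varepsilon)$ with the following property. For every initial state there is a random phase $\Theta$, with $E\cos(\Theta-\varphi_0(0))\ge\frac15$, such that (a) holds and*

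$$E\cos(\varphi_x(t)-\Theta)\ge1-\varepsilon$$

*whenever $t\ge C(1+|x|)\exp\big(C\sqrt{\log(1+|x|)}\big)$.*

**Theorem 3 (critical growth).** *Let $V(R)$ be the number of sites within graph distance $R$ of a fixed site $x$.*

*(i) Suppose that $\sum_R1/V(R)=\infty$, and fix $\sigma,H,\varepsilon>0$. There is an $N$ such that, for every schedule and initial state, all $t\ge N$ and all $y$ at distance at least $N$ from $x$,*

$$|Ee^{i\varphi_x(t)}|\le\varepsilon,\qquad|Ee^{i(\varphi_x(t)-\varphi_y(t))}|\le\varepsilon.$$

*The couplings may be directed and of either sign.*

*(ii) Let $\varepsilon$ and $\sigma$ be as in Theorem 1, and let $\alpha>0$. On the wedge $\{x\in\mathbb Z^2:x_1\ge1,\ 1\le x_2\le x_1^\alpha\}$, where $V(R)=O(R^{1+\alpha})$, there is a switching schedule for which (b) holds on an infinite set of sites, for all $t\ge0$.*

## R2. Transport of phases over arbitrary distances

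**Scales.** Put $\eta=\varepsilon/100$, and fix $K$ and $m$ by Lemma 1. Choose powers of two $L_0,M_0,r$, in this order, with

$$L_0\ge1/\eta,\qquad M_0\ge200\,C_1mL_0^2/\eta,\qquad r\ge mM_0. \tag{R2.1}$$

Let $g_k$ be the least power of two that is at least $(k+1)^2$, so that $g_k\le4^k$. Define

$$M_k=16^kM_0,\qquad L_k=16^kL_0/g_k,\qquad B_k=512^kM_0,$$

$$s_{k+1}=\frac{M_k}{g_k^2}\,s_k,\qquad s'_{k+1}=rg_k^2\,s'_k,\qquad \ell_{k+1}=L_k\ell_k,\qquad T_{k+1}=8L_kT_k,$$

with $s_0=s'_0=1$. Here $M_k$ and $B_k$ will be widths of layers. At level $k$, a phase will occupy an $s_k\times s'_k$ rectangle and travel a distance up to $\ell_k$ in time $T_k$.

Choose a power of two $\ell_0$ such that

$$\ell_k\ge8B_{k+1}\max(s_{k+2},s'_{k+2})\quad\text{for all }k. \tag{R2.2}$$

This is possible because $L_kg_{k+2}^2/M_{k+2}$ and $L_k/g_{k+2}^2$ both tend to infinity. We shall also use

$$\log\ell_k\asymp k^2,\qquad\log s'_k=O(k\log k),\qquad\log(T_k/\ell_k)=O(k). \tag{R2.3}$$

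**Tiles.** A *tile* is a square of sites with side $q=r+2$. The $r$ interior sites of its second row are *arrival sites*, and those of its fourth row are *departure sites*. The other sites are *free*. In any rectangle of tiles, the free sites form a connected set adjacent to every arrival and departure site.

Lengths are now measured in tiles. A *$k$-tile* is an $s_k\times s'_k$ rectangle, so a $(k+1)$-tile consists of $rM_k$ $k$-tiles. A *display* is a rectangle with sides $\ell_0$ and $\ell_1-\ell_0$. Displays will carry the visible order.

A hub takes its inputs from the first $m$ arrival sites of a tile and grows through free sites. Its outputs are the $r$ departure sites of the same tile or of an adjacent tile, or else all sites of an adjacent display. A *splitter* is a growth from one site that covers a set of departure sites.

**Noise level.** Every device below fits in a square of side $\ell_1$, so only finitely many shapes occur. We now choose, in order:

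- the merging time $\tau$;
- a time $T_*$, long enough for one kick followed by any one device;
- a time $T_0\ge T_*/\eta$, such that $r\ell_0^2$ successive growths fit into $T_0-T_*$;
- the noise bound $\sigma_0$.

By Eqs. M2.2 and M2.3, we can make these choices so that the following hold for $\sigma\le\sigma_0$, allowing for idle periods of total length up to $2T_0$.

- **D1.** A growth from one site to another has signal at least $\frac14$.
- **D2.** The output pool of a splitter with input $\theta$ has $P(|Z|<\frac12)\le\eta$ and $\operatorname{Re}E[\nu(Z)e^{-i\theta}]\ge\frac14$.
- **D3.** Every hub satisfies Eq. M2.3. For a display, this remains true for a further time $T_0$ while all bonds inside the display are on.
- **D4.** Suppose that all phases start at $\theta$. Up to time $3T_0$, each site of a display with its bonds on has $E\cos(\varphi_x-\theta)\ge1-\eta$, and any idle pool has $E|\nu(Z)-e^{i\theta}|\le\eta$.

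There is no circularity in these choices. At $\sigma=0$, idling has no effect, and keeping bonds on confines nearby phases to their initial arc. Thus $\tau$ can be chosen before $T_0$, and continuity in $\sigma$ on bounded time intervals then gives $\sigma_0$. The last part of D4 holds for pools of any size, since $|\nu(z)-1|\le2|z-1|$.

A rectangle is *$k$-admissible* if it is divided into $k$-tiles and its sides are powers of two not exceeding $\ell_k$. A *packet* is specified by a departure site and an arrival site.

**Proposition 3 (transport at level $k$).** *Consider packets in a $k$-admissible rectangle. Suppose that their sites are all distinct, and that each $k$-tile contains at most $r$ of their departure sites and at most $r$ of their arrival sites. There is a switching schedule of duration $T_k-T_*$, confined to the rectangle, after which each arrival site holds the initial phase of its departure site plus an error. The errors are independent of each other and of the past, are symmetric, and have signal at least $2c$.*

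A *step of level $k$* is such a transport followed by a *hub period* of length $T_*$. The hub period begins with kicks that normalise the errors as in section M1, after which the hubs act. A step can therefore draw layers exactly as in section M3. The normalised errors are independent and cardioid, whatever routes were needed.

*Proof.* At level $0$, treat the packets one at a time. For each, grow along a path of free sites from its departure site to its arrival site. The errors depend on disjoint sets of kicks and Brownian increments, and D1 gives signal at least $\frac14$.

Assume the proposition for levels $0,\dots,k$, and consider packets at level $k+1$.

*Labels and berths.* By König's theorem (Appendix S2), we can label the packets with $1,\dots,r$ so that packets leaving the same $(k+1)$-tile have different labels, as do packets entering the same $(k+1)$-tile. For each $j\le k$, divide the $j$-tiles of every $(j+1)$-tile into $r$ numbered *berths*, each consisting of $M_j$ $j$-tiles. A packet uses only berths numbered with its label. A layer in such a berth has one hub in each $j$-tile.

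*Expansion.* A packet's *home berth* at level $j$ is its berth in the $(j+1)$-tile containing its departure site. Different packets have disjoint home berths at each level.

First run a level-$0$ transport in every $1$-tile, taking each packet to its home berth at level $0$. In the following hub period, without normalising, a splitter spreads the packet over the $r$ departure sites of one tile.

Next, for $j=0,\dots,k-1$, run $8L_j-1$ steps of level $j$ separately in every $(j+2)$-tile. These are $j$-admissible by Eq. R2.2. In each step, every packet draws a new layer from its current pool. The layer is placed in its home berth at level $j$, except in the last of these steps, when it is placed in its home berth at level $j+1$. The expansion takes time

$$T_0+\sum_{j<k}(8L_j-1)T_j=T_k.$$

*Travel.* For each label, the packets define a partial permutation of the $(k+1)$-tiles. Extend it to a permutation. By Lemma 5 in Appendix S2, this is a product of $6L_k$ permutations, each acting within disjoint $k$-admissible rectangles that do not depend on the label.

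Run $8L_k-2$ steps of level $k$ in these rectangles. In each step, every packet draws a new layer of width $M_k$ in its berth in the next $(k+1)$-tile on its route. In the surplus steps it stays in the same berth.

*Contraction.* Use the berths of the expansion in reverse order, now around the arrival sites, with $8L_j-1$ steps of level $j$ for $j=k-1,\dots,0$. Replace the very last layer by a single hub. If $k=0$, this is the last layer of the travel stage. A final level-$0$ transport takes one output of that hub to the arrival site. The contraction takes time $T_k-T_*$, so the total duration is $T_{k+1}-T_*$.

*Capacity.* In a step of level $j$, each $j$-tile contains at most one old hub or splitter and at most one new hub. The induction hypothesis therefore applies. Widths increase by a factor of at most $16$, apart from the first layer after the splitter. By Eq. R2.1, every pool is large enough.

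*Independence.* Sample independently for different packets. Conditionally on all the samples, the normalised errors of every step are independent cardioid angles, and the devices act independently. The first and last transports have deterministic routes. The packets therefore undergo independent Markov kernels. Each kernel maps one phase to one phase and commutes with rotations and reflections, so it adds an independent symmetric error.

*Signal.* A packet passes through at most $16L_j$ layers of width $M_j$, and

$$\sum_j\frac{16L_j}{M_j}=\frac{16L_0}{M_0}\sum_j\frac1{g_j}\le\frac{32L_0}{M_0}.$$

By Eq. R2.1, the right side of Eq. M3.1 is at most $2\eta$. With D2, the signal from the input of the splitter to the output of the last hub is at least $\frac14-3\eta\ge\frac18$. The first and last transports each contribute a factor of at least $\frac14$. The total signal is at least $1/128=2c$, which closes the induction. ∎

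## R3. Persistent order in a sheet

A *cell of level $k$* is a rectangle of width $\ell_k$, whose height is either $\ell_k$ or $w_k=8B_{k+1}s'_{k+1}$. It is $k$-admissible. A *layout* is a family of disjoint cells and displays, each with a parent cell, that satisfies four conditions.

1. One side of each child lies along a side of its parent. For a display, this is a short side.
2. The parent of a display has level $0$. The parent of a cell of level $k$ has level $k$ or $k+1$.
3. A cell has at most two children, and meets its parent and its children along different sides.
4. A line of ancestors contains at most $n_k=L_kL_{k+1}$ cells of level $k$.

**Positions of hubs.** Along the common side of a level-$k$ cell and its parent, select $2B_{k+1}$ pairs of facing tiles, avoiding the ends. Space them $s_{k+1}$ apart on a horizontal side and $s'_{k+1}$ apart on a vertical side. There is room by Eq. R2.2 and the definition of $w_k$. Half of the pairs are reserved for hubs in each direction.

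Reserve one pair for each display. In each level-$k$ cell, also reserve $B_k$ interior tiles, in distinct $k$-tiles, for the cell's own hubs.

**The schedule.** Let $U$ be uniform on $[T_0,2T_0]$. From time $U$ onwards, every cell runs successive steps of its own level. A cell of level $k$ initially holds the pool of departure sites in its $B_k$ reserved interior tiles.

At the end of each of its steps, the cell receives a new layer of width $B_k$. This layer is drawn from its parent's pool if the parent's step ends at the same time, and from its own pool otherwise. At the end of each level-$0$ step, every display receives one hub drawn from its parent's pool. Outside these hub periods, all bonds inside the displays are on, including before time $U$.

In each case, the supplying cell transports the sampled phases to the hub inputs during its own step. When it supplies several layers, it samples them jointly without replacement. Section R4 will also let a cell supply its parent. Even then, the demand is at most $m(3B_k+B_{k+1})\le rB_k$, and each $k$-tile has at most $4m\le r$ arrivals. Proposition 3 therefore applies. Since $T_k$ divides $T_{k+1}$, the hub periods of supplier and recipient coincide.

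**Proposition 4.** *For any layout, if all phases start at $\theta$, then $E\cos(\varphi_x(t)-\theta)\ge1-6\eta$ for every site $x$ of a display and every $t\ge0$.*

*Proof.* The time $t$ lies in a hub period of the display with probability at most $T_*/T_0\le\eta$. Condition on a value of $U$ for which it does not. Before the first hub period, D4 applies.

After it, trace the pool that last supplied the display backwards to an initial pool. This gives a chain of layers as in Lemma 2. The chain visits at most $n_k$ cells of level $k$. It spends one step in each of them except the last, where it spends at most $8L_k$ steps. The sum of its reciprocal widths is therefore at most

$$\sum_k\frac{n_k+8L_k}{B_k}\le\frac{24L_0^2}{M_0}\sum_k2^{-k}=\frac{48L_0^2}{M_0}. \tag{R3.1}$$

By Eq. R2.1, the error in Lemma 2 is at most $2\eta$. By D4, the initial pool contributes at most $2\eta$, including the event $|Z_0|<\frac12$. The hub periods contribute at most $2\eta$. ∎

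**Proof of Theorem 1.** We build a layout that consists mostly of displays. A *comb of order $-1$* is a display. For $k\ge0$, a *comb of order $k$* is a rectangle with sides $\ell_{k+1}$ and $\ell_{k+2}-\ell_{k+1}$. Along one long side runs its *spine*, a row of square cells of level $k$. On each spine cell stands a *tooth*, which is a comb of order $k-1$, with sides $\ell_k$ and $\ell_{k+1}-\ell_k$.

Spines of even order run along the bottom, starting from the left. Spines of odd order run along the left side, starting from the bottom. The parent of a spine cell is the preceding cell. The parent of the first cell of a spine, or of a display, is the cell on which that comb stands. Conditions 1–4 then hold.

Let $\mathcal C_k$ be a comb of order $k$, placed so that the origin is a uniformly distributed site of it. The origin lies in the spine with probability $1/L_k$. Otherwise it is uniformly distributed in one of the teeth. We can therefore couple the $\mathcal C_k$ so that $\mathcal C_{k-1}$ is the tooth containing the origin whenever there is one.

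Since $\sum_k1/L_k<\infty$, the combs are almost surely nested from some order onwards. Both sides of $\mathcal C_k$ tend to infinity, so the limiting layout covers $\mathbb Z^2$ and has a translation-invariant law. The same invariance holds for the schedule built from it.

A given site and its four neighbours lie in one display, except with probability at most

$$\sum_k\frac1{L_k}+\frac4{q\ell_0}\le2\eta. \tag{R3.2}$$

Excluding the hub periods as well proves (a). Proposition 4 gives $E\cos(\varphi_x(t)-\theta)\ge1-10\eta$, which proves (b). ∎

## R4. Spread of order from a focus

**Proof of Theorem 2.** Use the same random layout, conditioned on the origin lying in a display. This event has probability at least $\frac12$. Let $Q_0,Q_1,\dots$ be the successive ancestors of that display.

Before time $U$, keep all bonds off except for one splitter, which grows from the origin to the initial pool of $Q_0$. Let $Z_0$ be the mean of this pool at time $U$, and put $\Theta=\arg Z_0$. By D2,

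$$E\cos(\Theta-\varphi_0(0))\ge\tfrac14-\eta\ge\tfrac15.$$

Let $t_0=U$, and let $t_{i+1}$ be the first time strictly after $t_i$ at which a step of $Q_{i+1}$ ends. Change the schedule of section R3 in two ways:

- at time $t_{i+1}$, the cell $Q_{i+1}$ draws its layer from its child $Q_i$;
- at times in $(t_i,t_{i+1}]$, the cell $Q_i$ draws from its own pool.

Call a pool *informed* if its backward chain ends at the initial pool of $Q_0$. By induction on time, every pool of $Q_i$ from time $t_i$ onwards is informed.

Suppose that a display is supplied by an informed pool. The backward chain first passes through the display's ancestors, then turns at some $Q_i$, and then passes through $Q_{i-1},\dots,Q_0$. Each of the two passages has at most $n_k+8L_k$ layers of width $B_k$. The turning cell, if it has level $k$, adds at most $8L_k$ more. The bound in Eq. R3.1 is thus at most tripled, and the error in Lemma 2 is still at most $2\eta$.

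It remains to estimate when a site $x$ is reached. Let $k\ge0$ be minimal with $\ell_{k+1}\ge L_0|x|$. Before conditioning, $x$ lies outside $\mathcal C_k$ with probability at most $2|x|/(q\ell_{k+1})\le\eta$. By Eq. R3.2, after conditioning, $x$ is interior to a display of $\mathcal C_k$ with probability at least $1-6\eta$.

On this event, the first spine cell of $\mathcal C_k$ is a common ancestor of the displays containing $x$ and the origin. Put

$$D_k=\sum_{j\le k}(n_j+8L_j)T_j.$$

Every $Q_i$ in $\mathcal C_k$ has $t_i\le U+D_k$. The backward chain from $(x,t)$ meets one of these cells within time $D_k+2T_0$. It is therefore informed if $t\ge2D_k+4T_0$.

For such $t$, we allow for the layout, the hub periods, the event $|Z_0|<\frac12$ and the error in Lemma 2. This gives (a), together with

$$E\cos(\varphi_x(t)-\Theta)\ge1-12\eta-2\eta-2\eta-2\eta\ge1-\varepsilon.$$

Finally, Eq. R2.3 and the minimality of $k$ give $k=O\big(1+\sqrt{\log(1+|x|)}\big)$ and $D_k\le(1+|x|)e^{O(k+1)}$. This is the stated time bound. ∎

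## R5. The critical exponent of volume growth

**Proof of Theorem 3(ii).** Use thin cells, of size $\ell_k\times w_k$. Place one cell $Q_k$ of each level along the lower edge of the wedge, side by side from left to right, starting at abscissa $X$. Let $Q_{k+1}$ be the parent of $Q_k$.

On top of $Q_k$, stack thin cells of levels $k-1,\dots,0$ and then a display, all aligned on the left. Each is the child of the cell below it. This is a layout with infinitely many displays.

By Eq. R2.3, the stack based on $Q_k$ has height $\ell_k^{o(1)}$. Its abscissa is at least $X+\ell_{k-1}$, and $\ell_{k-1}=\ell_k^{1-o(1)}$. For large $X$, the whole layout therefore fits in the wedge. Proposition 4 completes the proof. ∎

**Proof of Theorem 3(i).** The argument is a dynamical version of the spin-wave proof of the Mermin–Wagner theorem. Condition on the schedule. Let $J(t,s)$ be the propagator of the linearised equation

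$$\dot\zeta_x=\sum_{z\sim x}h_{xz}\cos(\varphi_z-\varphi_x)\,(\zeta_z-\zeta_x).$$

Its rows sum to one. Its generator connects only neighbours and has norm at most $2H$ on bounded sequences. The time-ordered exponential series therefore gives

$$\sum_{z:\,d(x,z)>R}|J_{xz}(t,s)|\le\sum_{n>R}\frac{(2H(t-s))^n}{n!}\le e^{6H(t-s)-R}. \tag{R5.1}$$

Fix $R_0>0$ and $0<\Delta\le t$, and put

$$R(s)=R_0+6H(t-s),\qquad I=\int_{t-\Delta}^t\frac{ds}{V(R(s))}.$$

For $s\in[t-\Delta,t]$, define $f_z(s)=1/(I\,V(R(s)))$ on the ball $d(x,z)\le R(s)$. Let $f$ vanish elsewhere. Then $\sum_z\int f_z^2\,ds=1/I$.

Let $\zeta(t)$ be the derivative of $\varphi(t)$ when $\sigma W$ is displaced in the direction $\int f\,ds$. Then $\zeta(t)=\int J(t,s)f(s)\,ds$, so Eq. R5.1 gives $|\zeta_x(t)-1|\le e^{-R_0}$. It also gives $|\zeta_y(t)|\le e^{-R_0}$ if $d(x,y)>2R_0+12H\Delta$.

Let $F$ be either $e^{i\varphi_x(t)}$ or $e^{i(\varphi_x(t)-\varphi_y(t))}$. Its derivative $F'$ in this direction satisfies $|F'-iF|\le2e^{-R_0}$. Gaussian integration by parts gives

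$$EF'=\sigma^{-1}E\Big[F\sum_z\int f_z\,dW_z\Big].$$

Hence

$$|EF|\le2e^{-R_0}+\frac1{\sigma\sqrt I}.$$

The growth assumption implies that $I\to\infty$ as $\Delta\to\infty$. Choosing first $R_0$ and then $\Delta$ proves the claim, uniformly over schedules. ∎

Eq. R5.1 also shows that, under any schedule, a focus has exponentially small influence at distance $R$ until a time proportional to $R$. The time in Theorem 2 is thus within a subpolynomial factor of this limit.

## Discussion

We have shown that prescribed dynamic connectivity can give a weakly noisy Kuramoto sheet true long-range order. The modification may be arbitrarily sparse. It removes bonds and adds random rotations, neither of which would be expected to favour order. The critical exponent of volume growth for this effect is one, whereas in equilibrium even the full plane fails to order.

Section R5 suggests an interpretation. Noise that entered $s$ time units ago can be diluted over the sites reached within that time. Diffusion on a static sheet reaches about $s$ sites, and the accumulated variance $\int ds/s$ diverges. Scheduled transport reaches distance $s^{1-o(1)}$, so the corresponding integral converges. The construction realises this gain for the full circle-valued dynamics, with phase slips included in the errors of Proposition 3.

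The scope of the result is limited in several ways. The schedule is imposed from outside, has correlations at all scales, and depends on $\sigma$ through the normalising kicks. In [1], by contrast, dynamic connectivity is generated by the phases themselves. Our pointwise bounds average over the schedule. The admissible noise is positive but extremely small, and we make no claim that it is physiological.

Three questions remain open. The first is whether bond switching alone suffices, since we use kicks both to erase old phases and to normalise errors. The second is whether a fixed, directed, short-range Kuramoto network on the plane can order. The third is whether the amplitude dynamics of [1] can generate a suitable schedule, so that the cortex would need no external timetable.

# S. Appendix

## S1. Accuracy of a hub

We prove Lemma 1. Let $\theta_j$ be the ideal phase of the group after input $j$ has been merged. For $j\ge K$, Eq. M2.1 gives $\theta_{j+1}=\theta_j+u/K$. Given $\theta_j=\theta$, the variable $u\in(-\pi,\pi)$ has density $(1+2b\cos(u+\theta))/2\pi$. Hence

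$$Eu=-2b\sin\theta,\qquad Eu^2=\frac{\pi^2}3-4b\cos\theta\in[1,6].$$

Put $y=1-\cos\theta$. The first two derivatives of $y^2$ are $2y\sin\theta$ and $2y(3-2y)$. By Taylor's formula, the conditional mean increment of $y^2$ is

$$-\frac{4b}K\,y^2(2-y)+\frac{Eu^2}{K^2}\,y(3-2y)+O(K^{-3}).$$

If $y\ge\frac74$, the first term is nonpositive and the second is at most $-y^2/(4K^2)$. If $y<\frac74$, the two terms sum to at most

$$-\frac{by^2}K+\frac{18y}{K^2}\le-\frac{by^2}{2K}+\frac{162}{bK^3}.$$

For $K\ge1/c$, the mean increment is therefore at most $-y^2/(4K^2)+CK^{-3}$ in both cases, uniformly in $b\in[c/2,c]$. After $K^3$ further inputs,

$$E(1-\cos\theta_m)^2\le4e^{-K/4}+4C/K.$$

The final growth adds an independent symmetric angle of variance at most $\sum_{j>K}\pi^2/(3j^2)\le\pi^2/(3K)$, however many sites it covers. The output signal thus tends to one as $K\to\infty$. ∎

## S2. Routing between tiles

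We use two classical facts.

- **König's theorem.** The edges of a bipartite multigraph of maximum degree $\Delta$ can be coloured with $\Delta$ colours so that edges sharing a vertex have different colours.
- **Odd–even transposition sorting** [21]. Any permutation of $p$ items on a line can be realised in $p$ rounds. The rounds alternately permit exchanges within the pairs $(1,2),(3,4),\dots$ and within the pairs $(2,3),(4,5),\dots$

The following is a block version of standard routing on grids [22].

**Lemma 5.** *A $(k+1)$-admissible rectangle has a sequence of $6L_k$ partitions into $k$-admissible unions of $(k+1)$-tiles with the following property. Every permutation of its $(k+1)$-tiles is a product of $6L_k$ permutations, of which the $i$th preserves each member of the $i$th partition.*

*Proof.* Regard each $(k+1)$-tile as holding an item, and join the item's initial row to its final row. This gives a regular bipartite multigraph. Use König's theorem to colour the items by the vertical lines of the grid. Move each item along its row to its assigned vertical line, then along that line to its final row, and then along that row to its destination. It remains to perform each of these three stages in $2L_k$ rounds.

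Cut each line into equal blocks of length $\ell_k/2$, or leave it as a single block if it is shorter. By Eq. R2.2, the blocks consist of whole $(k+1)$-tiles. There are at most $2L_k$ blocks on a line. Apply König's theorem again, now joining initial blocks to final blocks. Each colour then defines a permutation of the blocks.

Realise these permutations simultaneously by odd–even transposition sorting, and use the last round also to order the items within each block. Every round acts inside fixed pairs of adjacent blocks, or inside single blocks. These rectangles are $k$-admissible. ∎
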